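# Stable fixed points of the Hopfield model with auto-interactions – the critical load

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keeping the diagonal of the Hebbian coupling matrix creates many fixed points, but a fixed point is useful only if it attracts its neighbours. We determine when any such fixed point exists, stored or spurious, for unbiased binary patterns at fixed load $\alpha$ under zero-temperature parallel dynamics. There is a sharp transition at an explicit load $\alpha_*\approx0.055$. Below it, exponentially many fixed points have basins of attraction of linear radius, and we obtain the exact exponent. Above it, every fixed point fails to correct a positive fraction of single-neuron errors, however long the dynamics is run. The statements hold with probability tending to one as the network grows, and the proofs need no computer assistance.

## 1. Introduction

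The Hopfield model [1] stores $P$ binary patterns in the couplings between $N$ neurons, with the aim of making them attractors of the dynamics. Most of its theory omits the diagonal couplings. In that case the replica method predicts retrieval up to a load $\alpha=P/N\approx0.14$ [2], and retrieval with few errors has been proved at small load [3, 4].

Folli, Leonetti and Ruocco [5] noticed that, if the diagonal is kept, the patterns become fixed points again at very large load. Rocchi, Saad and Tantari [6] showed by a one-step calculation that these patterns are not recovered after a single neuron is flipped. They closed with a much broader claim: no phase of stable fixed points with non-vanishing basins of attraction can exist at $\alpha\gg1$. Their argument was that the diagonal leaves the thermodynamics unchanged. This does not settle the matter, since the diagonal does change the dynamics. Nor does it say at which load stable fixed points disappear.

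The question concerns all $2^N$ configurations at once. We shall see that it amounts to asking whether some configuration has a prescribed gap in its local fields. For zero gap, the mean number of such configurations was computed by Gardner [7], and rigorous first-moment bounds for binary patterns were given in [8]. The closest results for a positive gap concern independent couplings. There the largest gap was determined by Dandi, Gamarnik and Zdeborová [9], who allow $o(N)$ exceptional sites, and by Minzer, Sah and Sawhney [10], who allow none. Both works use the second-moment method and verify a variational inequality numerically.

In this paper we locate the transition for the Hopfield model and count the stable fixed points below it. We follow the moment strategy of [9, 10], with three new ingredients. The first is a bound showing that condensation on binary patterns cannot move the threshold. The second is an analytic proof of the second-moment inequality. The third is a procedure that uses a few of the patterns to remove all exceptional sites.

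Section 2 defines the model and states the result. Section 3 turns stability into a condition on the fields and identifies the critical load. Section 4 proves the upper bounds, and Sections 5 and 6 prove the matching lower bound.

## 2. Dynamics of the network

Let $X$ be the $N\times P$ matrix whose columns $\xi^1,\dots,\xi^P$ are independent and uniform on $\{-1,1\}^N$. We assume that $\alpha_N=P/N\to\alpha\in(0,\infty)$. The couplings are $J=XX^{\mathsf T}/N$, including the auto-interactions $J_{ii}=\alpha_N$. All neurons are updated together by

$$s_i\mapsto \operatorname{sign}\Big(\sum_{j=1}^N J_{ij}s_j\Big),\tag{1}$$

and a neuron with zero field keeps its value.

For a fixed point $s$, let $p(s)$ be the fraction of sites $i$ such that the trajectory started from $s$ with neuron $i$ flipped never returns to $s$. This is the failure probability of [6] for one perturbed neuron, with no limit on the number of steps. We call $s$ *stable* if $p(s)=0$.

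Let $\Phi$ be the standard Gaussian distribution function, and let $I(y)=\frac12(y-1-\ln y)$. Given $\theta,\rho>0$ and $z\in\mathbb R$, write

$$y=\rho^2/\alpha,\qquad b=\theta/\rho,\qquad t=\rho-b,\qquad \lambda=b+z.$$

Define

$$\Psi(\rho,z)=\frac{(t-z)^2}{2}-\alpha I(y)+\ln 2\Phi(z)=\frac\alpha2(1+\ln y)+\frac{\lambda^2}2-\lambda\rho+\ln2\Phi(z),\tag{2}$$

$$\Sigma(\alpha,\theta)=\sup_{\rho>\sqrt\theta}\ \inf_z\Psi(\rho,z),\qquad \Sigma(\alpha)=\Sigma(\alpha,2\alpha).\tag{3}$$

We write w.h.p. for "with probability tending to one as $N\to\infty$".

**Theorem.** *The function $\Sigma(\alpha)$ has a unique zero $\alpha_*$ in $(0,\infty)$, and $0.05<\alpha_*<0.06$. It is positive below $\alpha_*$ and negative above.*

*(a) If $\alpha<\alpha_*$, then $N^{-1}\ln\#\{\text{stable fixed points}\}\to\Sigma(\alpha)$ in probability. Moreover, for every $\eta_1>0$ there is $\delta>0$ such that w.h.p. at least $e^{N(\Sigma(\alpha)-\eta_1)}$ fixed points attract every configuration within Hamming distance $\delta N$ in at most $\log_2N$ steps.*

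*(b) If $\alpha>\alpha_*$, there is $\delta>0$ such that w.h.p. every fixed point has $p(s)\ge\delta$.*

*(c) For every $\alpha>0$, w.h.p. no stable fixed point lies within Hamming distance $\alpha N$ of any $\pm\xi^\mu$.*

Solving $\Sigma(\alpha)=0$ numerically gives $\alpha_*\approx0.0550$. This value is not used in the proof.

We use three standard facts.

- $\|X\|/\sqrt N\to1+\sqrt\alpha$ in probability, for binary or Gaussian entries [11].
- For every $\eta>0$ there is $c_0\in(0,\frac12)$ such that w.h.p. all principal submatrices of $J^\circ=J-\alpha_N\mathbb 1$ of size at most $2c_0N$ have norm at most $\eta/4$. This is the restricted isometry property [12].
- The variable $\chi^2_P/P$ has large deviation rate $\alpha I$ at speed $N$.

The letter $C$ denotes constants independent of $N$, and $|\cdot|$ is the Euclidean norm of a vector.

## 3. Stability and the local fields

Define the stabilities $u_i(s)=s_i(Js)_i$. A configuration is a fixed point when all $u_i\ge0$. A flipped neuron, however, is held back by its auto-interaction, and it returns at once only if $u_i>2\alpha_N$. We first show that this condition also governs longer trajectories and larger perturbations.

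**Lemma 1.** *Let $0<\eta<\alpha$, and let $c_0$ be as above. W.h.p. the following hold for all $s$.*

*(i) If $u_i\ge2\alpha+\eta$ for all $i$, then $s$ is a fixed point that attracts the ball of radius $c_0N$ in at most $\log_2N$ steps.*

*(ii) If $s$ is a fixed point, then $p(s)\ge\min\big(c_0,\ N^{-1}\#\{i:u_i<2\alpha-\eta\}\big)$.*

*Proof.* (i) This is a contraction argument in the spirit of [4]. Flip a set $S$ of $k\le c_0N$ neurons, and let $s_S$ equal $s$ on $S$ and zero elsewhere. A site can be wrong after one step only if $|(J^\circ s_S)_i|\ge\eta/2-o(1)$. If there were $\lceil k/2\rceil$ such sites, the restricted isometry property would give $(\eta/2-o(1))\sqrt{k/2}\le\eta\sqrt k/4$, which is false. So fewer than $k/2$ errors remain.

(ii) Let $\mathcal E(s)=s^{\mathsf T}Js$. A step $s\to s'$ of (1) has $(s'-s)^{\mathsf T}Js\ge0$, so

$$\mathcal E(s')-\mathcal E(s)\ge(s'-s)^{\mathsf T}J(s'-s)\ge0.\tag{4}$$

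Flipping neuron $i$ changes $\mathcal E$ by $4(\alpha_N-u_i)$. Hence the trajectory never returns if $u_i<\alpha_N$. We may assume that there are fewer than $c_0N$ such sites.

Now flip any $i$ with $u_i<2\alpha-\eta$. It does not flip back at the first step. Since $|J_{ij}|\le\eta/4$ for $j\ne i$, only sites with $u_j\le\eta/2<\alpha_N$ can move. If none moves, we are at another fixed point. Otherwise fewer than $c_0N$ sites move, and (4) shows that $\mathcal E$ increases by at least $4\alpha_N-\eta$. The total change in $\mathcal E$ is then at least $8\alpha_N-4u_i-\eta>0$, so the trajectory never returns. ∎

If $P/N\to\infty$, as in [5], then $\|J/\alpha_N-\mathbb 1\|\to0$ in probability. All but $o(N)$ sites then have $u_i\le\frac32\alpha_N$, and the argument for (ii) gives $p(s)\to1$ uniformly over the fixed points.

We next analyse (3). Put $R(z)=\Phi'(z)/\Phi(z)$ and $R_0=R(0)=\sqrt{2/\pi}$. The function $R$ decreases, and $z+R(z)$ increases from $0$ to $\infty$. The infimum in (3) is therefore attained where $z+R(z)=t$. It tends to $-\infty$ at both ends of the range of $\rho$, so the supremum is attained and is continuous in $(\alpha,\theta)$. At a maximiser, with $R=R(z)$, the stationarity equations are

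$$\rho=\lambda+R,\qquad \alpha=\lambda\rho-Rb=\lambda^2+zR.\tag{5}$$

**Lemma 2.** *The assertions of the theorem about the sign of $\Sigma(\alpha)$ hold. If $\theta=2\alpha$ and $\Sigma(\alpha)\ge0$, every maximiser satisfies*

$$\begin{gathered}0<z<0.041,\quad R>0.77,\quad\rho<0.97,\quad\alpha<0.06,\quad\lambda>3z,\\ \lambda^2<0.456\,\alpha,\qquad b^2<0.259\,\alpha,\qquad z^2<0.028\,\alpha.\end{gathered}\tag{6}$$

*Proof.* For $\theta=2\alpha$,

$$\Psi(\rho,0)=G(y):=\frac\alpha2\Big(\ln y+\frac4y-3\Big).\tag{7}$$

This function decreases up to $y=4$ and increases afterwards. It is negative on $[2,15.5]$ and positive for $y\ge16$. So $\Sigma(\alpha)\ge0$ forces $y>15.5$ at a maximiser. Equations (5) give

$$R=\rho\,\frac{y-1}{y+2},\qquad \frac{\lambda^2}\alpha=\frac{9y}{(y+2)^2},\qquad\frac{b^2}\alpha=\frac4y,\qquad \frac z\lambda=\frac{y-4}{3y}.$$

Thus $z>0$, $R<R_0$, $\rho<0.964$ and $\alpha=\rho^2/y<0.06$. The ratios $\lambda^2/\alpha$, $b^2/\alpha$ and $z^2/\alpha$ decrease for $y\ge15.5$, and their values at $15.5$ give the second line of (6). Finally $z<0.041$, and $R(0.041)>0.77$. In particular $\Sigma(\alpha)<0$ for $\alpha\ge0.06$.

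If $\alpha\le0.05$, choose $\rho$ with $t=R_0$. The infimum is then at $z=0$. Since $(y-2)^2/y=R_0^2/\alpha$, we have $y>16$, so $\Sigma(\alpha)>0$.

If $\alpha\ge0.05$ and $\Sigma(\alpha)\ge0$, a maximiser has $15.5<y<19$. At this $\rho$, the derivative of $\inf_z\Psi$ with respect to $\alpha$, along $\theta=2\alpha$, is

$$\tfrac12\ln y-2(y-1)/(y+2)<0.$$

So $\Sigma$ is strictly larger just to the left of such an $\alpha$. By continuity the zero is unique. ∎

Call $(\alpha,\theta)$ *admissible* if $2\alpha\le\theta\le2.1\alpha$, $\Sigma(\alpha,\theta)>0$, and some maximiser satisfies (6). The inequalities (6) are strict, and limits of maximisers are maximisers. Hence, for $\alpha<\alpha_*$, every $(\alpha',\theta)$ close enough to $(\alpha,2\alpha)$ with $\theta\ge2\alpha'$ is admissible.

## 4. Large deviations of the fields

Let $\mathcal N(\theta,\delta)$ be the number of configurations with $u_i\ge\theta$ at all but at most $\delta N$ sites. Put $m=X^{\mathsf T}s/\sqrt N$, so that $Js=Xm/\sqrt N$.

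Suppose first that the patterns have standard Gaussian entries. Given $m$, with $|m|=\rho\sqrt N$, the stabilities are distributed as

$$u_i=\rho\,(\rho+g_i-\bar g),\tag{8}$$

where the $g_i$ are independent standard Gaussians with average $\bar g$. Since $\bar g$ is independent of $(g_i-\bar g)_i$, any non-negative non-decreasing functions $\omega_i$ satisfy

$$\mathbb E\prod_i\omega_i(g_i-\bar g)\le\frac{\prod_i\mathbb E\,\omega_i(g_i-x)}{\mathbb P(\bar g\ge x)}\le e^{Nx^2/2+o(N)}\prod_i\mathbb E\,\omega_i(g_i-x),\tag{9}$$

uniformly for bounded $x$.

Binary patterns behave in the same way as long as the $m_\mu$ are bounded. To state this, fix $A,\beta>0$ and a smooth non-increasing $V:\mathbb R\to[0,1]$ that is constant outside a bounded interval. Put $\hat m_\mu=m_\mu\mathbf 1\{|m_\mu|\le A\}$. For an external field $a\in\mathbb R^N$, let

$$H(s)=\beta\sum_iV\big(s_ia_i+s_i(X\hat m)_i/\sqrt N\big).$$

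**Lemma 3.** *(i) Fix a finite partition of $[-A,A]$ into intervals of positive length, and let $I_1,\dots,I_P$ be cells of it. The values of $\mathbb E[e^{-H(s)};\,m_\mu\in I_\mu\ \forall\mu]$ for binary and Gaussian patterns have ratio $e^{o(N)}$, uniformly in $s$, $a$ and the cells.*

*(ii) For $a=0$, let $\mathcal F=\ln\sum_se^{-H(s)-\beta|m-\hat m|^2}$. Its means for binary and Gaussian patterns differ by $o(N)$, and its variance is $O(N)$.*

*Proof.* We use Lindeberg's method and replace one pattern $\xi=\xi^\mu$ at a time. Given the other patterns, including $\xi$ changes $H(s)$ by

$$\Delta_s=\hat m_\mu\, v\cdot\xi+\frac{\hat m_\mu^2}N\sum_iw_i\xi_i^2+O\Big(N^{-3/2}\sum_i|\xi_i|^3\Big).$$

Here $|v_i|\le C/\sqrt N$ and $|w_i|\le C$, and these coefficients do not depend on $\xi$. Also $|\Delta_s|\le A|v\cdot\xi|+C|\xi|^2/N$, so $\mathbb E e^{2|\Delta_s|}\le C$ for large $N$ under both laws.

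For any fixed number of configurations, the joint law of the pairs $(m_\mu,\Delta_s)$ is asymptotically the same under both laws. This follows from the central limit theorem and the law of large numbers. It is uniform in the coefficients, as one sees by passing to subsequences on which the covariances and the averages of $w$ converge.

For (i), $\mathbb E[e^{-\Delta_s};m_\mu\in I_\mu]\ge\mathbb P(m_\mu\in I_\mu)^2/\mathbb Ee^{\Delta_s}$ is bounded below. Each replacement therefore changes the expectation by a factor $1+o(1)$.

For (ii), including $\xi$ changes $\mathcal F$ by

$$\Gamma=\ln\big\langle e^{-\Delta_s-\beta(m_\mu-\hat m_\mu)^2}\big\rangle,$$

where $\langle\cdot\rangle$ is the Gibbs average without $\xi$. Since $-\langle\Delta_s+\beta m_\mu^2\rangle\le\Gamma\le\langle e^{-\Delta_s}\rangle$, we have $\mathbb E\Gamma^2\le C$. The Efron–Stein inequality gives the variance bound. Moreover, $e^\Gamma$ is within $C/\sqrt k$ in $L^2$ of an average over $k$ independent Gibbs samples. Its law is therefore asymptotically the same in the two cases. By uniform integrability, each replacement changes $\mathbb E\mathcal F$ by $o(1)$. ∎

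The patterns with large $m_\mu$ are not covered by this comparison. We treat their contribution as an arbitrary external field.

**Proposition 4.** *For every $\alpha>0$ there is $c_1>0$ with the following property. For every $\eta_1\in(0,c_1)$ there are $\eta,\delta,A>0$ such that w.h.p.*

$$\mathcal N(2\alpha-\eta,\delta)\le\exp N\big[\max(\Sigma(\alpha),-c_1)+\eta_1\big],$$

*and every configuration counted has $|\hat m|^2>15\alpha N$.*

*Proof.* Put $\theta=2\alpha$. We choose first $\eta$ small and $\beta$ large, then $\delta$ small, and finally $A$ large.

Work on the event $\|X\|\le C\sqrt N$. For any $s$, the set $B=\{\mu:|m_\mu|>A\}$ has at most $CN/A^2$ elements. These patterns contribute a field of norm at most $C\sqrt N$, which lies in their span. Replace this field by the nearest point $a$ of a net of mesh $\eta\sqrt{\delta N}$. This changes at most $\delta N$ stabilities by more than $\eta$. The net depends only on the patterns in $B$, and the number of pairs $(B,a)$ is at most $e^{\epsilon_AN}$, where $\epsilon_A\to0$ as $A\to\infty$.

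Fix $B$, its patterns, and $a$. Take $V=0$ above $\theta-2\eta$ and $V=1$ below $\theta-3\eta$, and form $H$ from the remaining patterns. The configurations to be counted have $H\le2\beta\delta N$. By Lemma 3(i), their mean number is at most

$$e^{2\beta\delta N+o(N)}\sum_s\mathbb E\exp\Big[-\beta\sum_iV(s_ia_i+u_i)\Big],$$

where $u_i$ now comes from $P-|B|$ Gaussian patterns.

Values of $\rho$ outside a fixed compact subset of $(0,\infty)$ contribute at most $e^{-N}$ to the sum. For the other values, apply (8) and (9) with $x=t-z$, and sum over $s$ site by site. Up to an error that our choice of constants makes arbitrarily small, the exponent at a given $\rho$ is at most

$$\frac{(t-z)^2}2-\alpha I(y)+\frac1N\sum_i\ln\Big[\Phi\Big(z+\frac{a_i}\rho\Big)+\Phi\Big(z-\frac{a_i}\rho\Big)\Big].\tag{10}$$

The bracket equals $1+\operatorname{sign}(z)\,\mathbb P(|g_1+a_i/\rho|<|z|)$. For $z\ge0$ it is at most $2\Phi(z)$, so the external field cannot help. We choose $z$ as follows.

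- If $t\ge R_0$, take the minimiser in (3), which is non-negative. Then (10) is at most $\Sigma(\alpha)$.
- If $0\le t<R_0$, take $z=0$. Then (10) equals $G(y)$, which is bounded by its values at the endpoints $t=0$ and $t=R_0$. The first is $G(2)<0$ and the second is at most $\Sigma(\alpha)$.
- If $t<0$, that is $y<2$, take $z=t$. Every term in (10) is then non-positive. For $y\ge3/2$ the second term is bounded away from zero. For $y\le3/2$ the third is, because $|t|$ is bounded below and half of the $a_i$ are bounded.

Markov's inequality gives the first claim.

For the second, choose the partition in Lemma 3(i) so fine that the cells meeting $\{|\hat m|^2\le15\alpha N\}$ have $y\le15.5$. Taking $z=0$ for all $y\in[2,15.5]$ then makes (10) uniformly negative on these cells, by (7). ∎

*Proof of (b), (c) and the upper bound in (a).* We may assume $\eta<\alpha$. By Lemma 1(ii), $\mathcal N(2\alpha-\eta,\delta)$ counts every fixed point with $p(s)<\min(c_0,\delta)$. This gives the upper bound in (a). If $\alpha>\alpha_*$ and $\eta_1$ is small, the count is w.h.p. zero, which gives (b).

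For (c) we may now assume $\alpha<0.06$. By Bernstein's inequality, w.h.p. $N^{-2}\sum_{\nu\ne\mu}(\xi^\nu\cdot\xi^\mu)^2=\alpha+o(1)$ for all $\mu$. If $s$ is within $\alpha N$ of $\pm\xi^\mu$, then $\hat m_\mu=0$, and

$$|\hat m|/\sqrt N\le\sqrt\alpha+2\sqrt\alpha\,(1+\sqrt\alpha)+o(1)<\sqrt{15\alpha}.$$

By Proposition 4, $s$ is not stable. ∎

## 5. Pairs of configurations

Throughout this section $(\alpha,\theta)$ is admissible and $\Sigma=\Sigma(\alpha,\theta)$. The quantities $\rho,y,b,t,z,\lambda,R$ belong to a maximiser satisfying (5) and (6). Put $F=2\Phi(z)$, and note that $\ln F=\int_0^zR(z')\,dz'\ge zR$.

For Gaussian patterns, let $Z$ count the configurations with all $u_i\ge\theta$ and $|m|/\sqrt N\in[\rho,\rho+1/N]$. A standard Gaussian conditioned to exceed $-z$ has mean $R=t-z$. So for every $\epsilon>0$, by independence and the central limit theorem,

$$\mathbb P(g_i-\bar g\ge-t\ \forall i)\;\mathbb P(\bar g\ge R-\epsilon)\ge\mathbb P(g_i\ge-z\ \forall i,\ R-\epsilon\le\bar g\le R)\ge\tfrac13\Phi(z)^N$$

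for large $N$. With (8), this gives

$$\mathbb EZ\ge e^{N\Sigma-o(N)}.\tag{11}$$

Now take two configurations. They agree on a block of $n_+N$ sites and disagree on a block of $n_-N$ sites. Their overlap vectors are $m^+\pm m^-$, where $m^+$ and $m^-$ are independent and have independent Gaussian entries of variances $n_+$ and $n_-$.

If both configurations are counted by $Z$, then $m^+\cdot m^-=o(N)$ and $|m^\pm|^2/N=\rho^2p_\pm+o(1)$, with $p_++p_-=1$. Put $r_\pm=p_\pm/n_\pm$. These norms have large deviation cost $\alpha I(yr_+)+\alpha I(yr_-)$.

Given $m^\pm$, the two blocks are independent. Consider a block with parameters $(n,p,r)$. Up to $o(1)$ in the parameters, its pairs of stabilities are independent Gaussian pairs of variance $\rho^2$ and correlation $2p-1$, recentred to have average $\rho^2r$ in both coordinates. Define

$$Q(\zeta,p)=2\,\mathbb P(\gamma\le\zeta,\ \gamma'\le\zeta),$$

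where $\gamma,\gamma'$ are standard Gaussians of correlation $2p-1$.

Apply the two-dimensional form of (9) with shift $(x,x)$, where $x=\rho r-\ell$. The shift costs at most $nx^2/(2p)$. The number of pairs of configurations contributes $n\ln(2/n)$ per block. Hence, for any $\ell\in\mathbb R$, the block contributes at most

$$S(n,p;\ell)=\frac\alpha2\big(1+\ln(yr)\big)+\frac{\ell^2}{2r}-\ell\rho+n\ln\frac{Q(\ell-b,p)}n\tag{12}$$

to the exponent of $\mathbb EZ^2$.

**Lemma 5.** *For all $n_-,p_-\in(0,1)$ there are $\ell_\pm$ such that*

$$\Delta:=S(n_+,p_+;\ell_+)+S(n_-,p_-;\ell_-)-2\Sigma\le0.$$

*Proof.* Write $n,p,r$ for $n_-,p_-,r_-$. By symmetry, assume $n\le1/2$. Put $p=\sin^2\varphi$ and $\nu=2\varphi/\pi$, with $0<\varphi<\pi/2$.

The function $Q$ is log-concave in $\zeta$, by Prékopa's theorem. The classical formulas for the bivariate Gaussian give $Q(0,p)=\nu$, $Q(z,\frac12)=F^2/2$, $Q(z,1)=F$, and

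$$\partial_\zeta Q=4\Phi'(\zeta)\,\Phi(\zeta\cot\varphi),\qquad \partial_\varphi Q=\frac2\pi\,e^{-\zeta^2/(2\sin^2\varphi)}.\tag{13}$$

The choice $\ell=\lambda$ in (12) yields

$$S=\Sigma-\ln F+f(r)+n\ln\frac{Q(z,p)}n,\qquad f(r)=\frac\alpha2\ln r+\frac{\lambda^2}2\Big(\frac1r-1\Big).\tag{14}$$

**Estimates for $r\le0.6$.** Here $\varphi\le\pi/4$ and $1\le r_+\le2-r$. By (13), $Q(z,p_+)\le F-\nu e^{-z^2}$. Jensen's inequality then gives

$$n_+\ln\frac{Q(z,p_+)}{n_+}+n\ln\frac\nu n\le\ln F+nz^2.$$

Use (14) for the plus block. For the minus block, bound $\ln Q$ by its tangent at $\zeta=0$, whose slope is $R_0/\nu$. Put $x=R_0n/(\rho\nu)$ and $\ell_-=r\rho(1-x)$. We obtain

$$\Delta\le-\Sigma+f(r_+)+nz^2+\frac\alpha2\big(1+\ln(yr)\big)-\frac{r\rho^2}2(1-x)^2-\theta x.\tag{15}$$

By (5) and $\ln F\ge zR$, we have $\Sigma\ge\frac\alpha2(1+\ln y)+b^2/2-\theta-z^2/2$. So also

$$\Delta\le f(r_+)+z^2+\frac\alpha2\ln r+\Big[\theta(1-x)-\frac{r\rho^2}2(1-x)^2-\frac{b^2}2\Big].\tag{16}$$

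**Case 1: $r\le0.2$.** Now $p\le0.1$ and $\nu<0.205$, so $n\le x/4$.

Suppose $x\le0.7$. Then

$$\frac\alpha2\big(1+\ln(yr)\big)-\frac{r\rho^2}2(1-x)^2\le-\alpha\ln(1-x)\le1.73\,\alpha x,$$

$$f(r_+)+nz^2\le-\frac\alpha2\ln(1-n)+0.028\,\alpha n\le0.19\,\alpha x.$$

Since $\theta\ge2\alpha$, (15) gives $\Delta\le-\Sigma<0$.

Suppose $x>0.7$. By the arithmetic–geometric mean inequality, the bracket in (16) is at most $0.3\,\theta(1-\sqrt r)$. Thus

$$\Delta/\alpha\le0.028+\tfrac12\ln(2r)+0.63(1-\sqrt r).$$

The right side increases on $(0,0.2]$ and is below $-0.08$ at $0.2$.

**Case 2: $0.2\le r\le0.6$.** The bracket in (16) is at most $\frac{b^2}2(1/r-1)$. In $f(r_+)$, replace $\lambda$ by the smaller number $b$, and then $r_+$ by $2-r$. Both changes increase it. With $\sigma=1/(r(2-r))$, we get

$$\Delta/\alpha\le0.028-\tfrac12\ln\sigma+0.259(\sigma-1).$$

The right side is convex in $\sigma$. It is below $-0.009$ at $\sigma=1/0.84$ and below $-0.02$ at $\sigma=1/0.36$.

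**Estimates for $r\ge0.6$.** Put

$$q=1-2n\ge0,\qquad c=1-2p,\qquad B_\pm=\frac{Q(z,p_\pm)}{F^2},\qquad E=\sum_\pm n_\pm\ln\frac{B_\pm}{n_\pm}.$$

For $c\ge0$, define also $w=2B_+-1$, $w_0=1-2\nu$ and $\kappa=B_++B_--1$. Then $c=\sin(\pi w_0/2)$, so $2c/\pi\le w_0\le c$.

Integrating (13) from $\pi/4$ gives $e^{-z^2}w_0/F^2\le w\le w_0/F^2$. We have $e^{-z^2}/F^2=\pi R^2/2$ and $1-F^{-2}\ge1-e^{-1.54z}\ge1.49z$. Hence

$$0.59\,c\le w\le w_0,\qquad c-w\ge1.49\,zc.\tag{17}$$

The same integration gives

$$0\le\kappa\le\frac{z^2}\pi\int_\varphi^{\pi/4}\Big(\frac1{\sin^2\psi}-\frac1{\cos^2\psi}\Big)d\psi=\frac{2z^2}\pi\Big(\frac1{\sin2\varphi}-1\Big).$$

Let $D$ be the relative entropy of Bernoulli$(n)$ with respect to Bernoulli$(1-B_+)$. Since $1-B_+\ge\nu$,

$$E\le-D+\frac{\kappa n}\nu\le-D+\frac{z^2}r\,\frac{\tan\varphi}{2\varphi}\,(1-\sin2\varphi)\le-D+\frac{0.64\,z^2c^2}r.\tag{18}$$

As $\partial_q^2D=1/(1-q^2)$, we always have $D\ge(q-w)^2/2$. For $q\ge w$ we have $D\ge(q-w)^2/(2(1-w^2))$.

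We also use $c\ge(3w_0-w_0^3)/2$. Indeed, this cubic is the Hermite interpolant of $\sin(\pi w_0/2)$ at $0$ and, doubly, at $\pm1$, and the remainder is non-negative on $[0,1]$. It follows that $1-c^2\le(1-w_0^2)^2$, and that

$$\frac{c-w_0}{1-w_0^2}\ge\frac{w_0}2\ge\frac c\pi,\qquad\frac{w_0}{1-w_0^2}\le\frac23\,\frac c{1-c^2}.\tag{19}$$

**Case 3: $0.6\le r\le1$.** Here $0\le q\le c$. Use (14) for both blocks, so that $\Delta=f(r_+)+f(r)+E$.

Put $\tau=1-r=(c-q)/(1-q)$, so that $\tau\le\min(c,0.4)$. Recall that $zR=\alpha-\lambda^2\ge0.544\alpha$. Since $f$ is concave on $[1,\infty)$,

$$f(r_+)\le\frac{zR}2\,\frac{c-q}{1+q}.$$

On the other side,

$$f(1-\tau)=-\frac{zR}2\tau+\sum_{k\ge2}\Big(\frac{\lambda^2}2-\frac\alpha{2k}\Big)\tau^k\le-\frac{zR}2\tau+0.034\,\alpha\tau^2.$$

For the last step, $\sum_{k\ge2}(0.228-\frac1{2k})\tau^{k-2}$ increases in $\tau$ and is below $0.034$ at $\tau=0.4$.

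Let $K(q)=(c-q)/(1-q^2)$. This function decreases, $K(0)=c$, and $K(w)\ge c/\pi$ by (19). Also $\tau^2=K(q)\,\tau(1+q)\le K(q)(c+0.4q)$. With (18) we obtain

$$\Delta\le-\alpha K(q)(0.53q-0.034c)-D+1.07z^2c^2.$$

The last term is at most $0.03\,\alpha c^2$. There are four ranges of $q$.

- If $q\le0.3c$, then $D\ge0.042c^2$, while the other two terms sum to at most $0.064\,\alpha c^2$.
- If $0.3c\le q\le w$, the first term is at most $-0.039\,\alpha c^2$.
- If $w\le q\le(c+w)/2$, then $K(q)\ge c/(2\pi)$, and the first term is at most $-0.044\,\alpha c^2$.
- If $q\ge(c+w)/2$, the first term is non-positive and $D\ge(c-w)K(w)/8\ge0.059\,zc^2\ge1.07z^2c^2$.

In each range $\Delta\le0$.

**Case 4: $r\ge1$.** Here $q\ge\max(c,0)$. Take $\ell_\pm=\lambda r_\pm$, and bound $\ln Q(\cdot,p_\pm)$ by its tangent at $z$. By (13) the slopes are $Rh_\pm/B_\pm$, where

$$h_-=\Phi(z\cot\varphi)/\Phi(z),\qquad h_+=\Phi(z\tan\varphi)/\Phi(z).$$

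Using $\ln r_\pm\le r_\pm-1$, (5) and $z<\lambda/3$, we find

$$\begin{aligned}\Delta&\le E+R\sum_\pm(r_\pm-1)\Big(\frac z2-\lambda+\lambda n_\pm\frac{h_\pm}{B_\pm}\Big)\\&\le E+\lambda R\,(p-n)\Big[\frac{h_-}{B_-}-\frac{h_+}{B_+}-\frac{10}3\,\frac q{1-q^2}\Big].\end{aligned}$$

It suffices to show that $E$ and the last bracket are non-positive.

Suppose $c\ge0$. By (17) and (18), $E\le-(c-w)^2/2+0.64z^2c^2\le0$. Moreover $\nu\le B_-\le B_+\le1-\nu$, $h_+\le1\le h_-$, and $\nu\ge\sin(2\varphi)/\pi$. Therefore, by (19),

$$\frac{h_-}{B_-}-\frac{h_+}{B_+}\le\frac{4w_0}{1-w_0^2}+\frac{0.8z(\cot\varphi-\tan\varphi)}\nu\le\Big(\frac83+1.6\pi z\Big)\frac c{1-c^2}.$$

The coefficient is below $10/3$, and $c\le q$.

Suppose $c<0$. Then $B_-\ge B_+$ and $h_-\le h_+$, so the bracket is non-positive. Also $E$ increases in $n\le1/2$, so $E\le\frac12\ln(4B_+B_-)$. With $w$ and $\kappa$ evaluated at $|c|$,

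$$4B_+B_-=(1+w)(1-w+2\kappa)\le1-w^2+4\kappa.$$

By Mehler's expansion, $\kappa$ is a power series in $c^2$ with non-negative coefficients and no constant term. At $|c|=1$ it equals $(F-1)(2-F)/F^2\le0.033$. Hence $4\kappa\le0.132c^2\le w^2$, and $E\le0$. ∎

We now pass from the two moments to a typical count. The use of concentration to strengthen a weak second-moment bound goes back to Frieze [13].

**Proposition 6.** *Let $(\alpha,\theta)$ be admissible and let $\eta,\delta>0$. For binary patterns, w.h.p. $\mathcal N(\theta-\eta,\delta)\ge e^{N(\Sigma(\alpha,\theta)-\eta)}$.*

*Proof.* We may assume $\eta<\Sigma$. Consider Gaussian patterns first.

Since $\Sigma>0$, there is $\epsilon>0$ such that the pairs with $\min n_\pm<\epsilon$ contribute at most $(\mathbb EZ)^2$ to $\mathbb EZ^2$. This follows by counting the possible second configurations. Among the other pairs, those with $\min p_\pm$ small enough are negligible, because $I(y)\to\infty$ as $y\to0$. On the remaining compact set, (12), Lemma 5 and continuity bound the exponent by $2\Sigma+o(1)$.

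By (11) and the Paley–Zygmund inequality, $Z\ge e^{N\Sigma-o(N)}$ with probability at least $e^{-o(N)}$. By Gaussian concentration, $X$ is w.h.p. within Frobenius distance $o(\sqrt N)$ of a matrix with this property. Their coupling matrices differ by $o(1)$ in operator norm.

Take $V=0$ above $\theta-\eta/3$ and $V=1$ below $\theta-2\eta/3$. We conclude that, for every fixed $A\ge1$, the set

$$\mathcal S=\Big\{s:\sum_iV(u_i)\le N/A\Big\}$$

w.h.p. has at least $e^{N\Sigma-o(N)}$ elements.

The set $\mathcal S$ depends only on $J$. Given $J$, the direction of each vector $m(s)$ is uniform, by rotational invariance. So if $\|J\|\le C$,

$$\mathbb E\big[|m-\hat m|^2\,\big|\,J\big]\le A^{-2}\sum_\mu\mathbb E[m_\mu^4\mid J]\le CN/A^2.$$

Since $V$ is Lipschitz, it follows that $\mathbb E[H(s)\mid J]\le C\beta N/A$ for $s\in\mathcal S$. Restrict the sum in $\mathcal F$ to $\mathcal S$ and apply Jensen's inequality. This gives

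$$\mathbb E\mathcal F\ge N\big(\Sigma-C\beta/A-o(1)\big).$$

The exceptional event contributes at least $-o(N)$, since $\mathcal F\ge-\beta N-\beta|m(s)|^2$ for any fixed $s$.

Given $\beta$, choose $A$ large. By Lemma 3(ii), binary patterns have $\mathcal F\ge N(\Sigma-\eta/2)$ w.h.p. The configurations with $H+\beta|m-\hat m|^2>N$ contribute at most $2^Ne^{-N}$ to $e^{\mathcal F}$. So at least $e^{N(\Sigma-\eta)}$ configurations have $H\le N$ and $|m-\hat m|^2\le N/\beta$. Each of them has $u_i\ge\theta-\eta$ outside a set of at most $(1+C\eta^{-2})N/\beta$ sites. Take $\beta$ large. ∎

## 6. Removal of the exceptional sites

Proposition 6 leaves $\delta N$ exceptional sites, and a single one destroys stability. Flipping them need not help, because a neuron with a weak field is held in either state by its auto-interaction. Instead we keep a small fraction of the patterns in reserve. We then select, from the exponentially many candidates, those whose defects these patterns repair.

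In this section $u_i$ is computed from the patterns included so far. Call $s$ *$(\theta,\epsilon)$-good* if there is a vector $d$ of non-negative integers such that

$$u_i\ge\theta-d_i\quad\text{for all }i,\qquad|d|^2\le\epsilon^3N.$$

We need Talagrand's Sudakov minoration for random signs [14]. Suppose $M$ vectors have entries bounded by $1$ in absolute value and mutual Euclidean distances at least $L$. Then the expected maximum of their scalar products with a uniform sign vector is at least $C^{-1}\min(L\sqrt{\ln M},L^2)$, where $C$ is universal.

**Lemma 7.** *For every $\delta_0>0$ there are $C,\epsilon_0>0$ such that the following holds for large $N$ and $N^{-1/3}\le\epsilon\le\epsilon_0$. Let $\mathcal G$ be a family of at least $e^{C\epsilon N}$ configurations that are $(\theta,\epsilon)$-good and have mutual Hamming distances at least $\delta_0N$. Add $k=\lceil\epsilon N\rceil$ independent binary patterns. With probability at least $1-C\epsilon$, at least $e^{-C\epsilon N}|\mathcal G|$ members become $(\theta-\epsilon^{1/4},\epsilon/2)$-good.*

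*Proof.* There are at most $e^{\epsilon N}$ integer vectors of squared norm at most $\epsilon^3N$. Losing this factor, we may assume that

$$v_i=s_id_i/\sqrt{\epsilon^3N}$$

is the same for all members. Then $|v|\le1$, and the support $S$ of $v$ has at most $\epsilon^3N$ sites.

*Orienting the new patterns.* Replace each new pattern by

$$\zeta^\mu=\operatorname{sign}(v\cdot\xi^\mu+\gamma_\mu)\,\xi^\mu,$$

where the $\gamma_\mu$ are independent and uniform on $[-3,3]$. This leaves $J$ unchanged. The $\zeta^\mu$ are independent. Their entries off $S$ remain independent uniform signs, independent of those on $S$.

By Chebyshev's inequality, $|\sum_{j\ne i}v_j\xi_j^\mu|\le2$ with probability at least $3/4$. So for $i\in S$,

$$s_i\,\mathbb E\zeta_i^\mu=\mathbb P\Big(\Big|\sum_{j\ne i}v_j\xi^\mu_j+\gamma_\mu\Big|<|v_i|\Big)\ge\frac{|v_i|}4.\tag{20}$$

Let $\zeta_i\in\{-1,1\}^k$ be row $i$ of the matrix $Y$ of new patterns. Let $W_i$ be the sum of its entries, and let $\bar\zeta_i=\zeta_i-(W_i/k)(1,\dots,1)$. Put $T(s)=\sum_{j\notin S}W_js_j$.

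*Selecting configurations.* Divide the family into groups of $\lceil e^{\epsilon N}\rceil$ members, discarding the remainder. In each group select a member that maximises $T$, using a fixed rule for ties.

The coefficient vectors of $T$ have mutual distances at least $\sqrt{2\delta_0Nk}$. By the minoration, the maximum in a group has mean at least $\epsilon N^{3/2}/C$. By the Efron–Stein inequality its variance is at most $CNk$. Thus, if $\epsilon_0$ is small, the selected $s$ satisfies

$$T(s)\ge4(\epsilon N)^{3/2}\tag{21}$$

except with probability $C/(\epsilon N)\le C\epsilon^2$. A union bound over the group also gives $\|T(s)\|_{L^{40}}\le C\epsilon N^{3/2}$.

*The new fields.* For the selected $s$, the new patterns add to $(Js)_i$ the quantity

$$\frac{T(s)\,\mathbb EW_i}{Nk}+e_i+e_i',$$

where

$$e_i=\frac{T(s)(W_i-\mathbb EW_i)}{Nk}+\frac1N\sum_{j\notin S}s_j\,\zeta_i\cdot\bar\zeta_j,\qquad e_i'=\frac1N\sum_{j\in S}s_j\,\zeta_i\cdot\zeta_j.$$

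By (20) and (21), the first term increases $u_i$ by at least $d_i$. It remains to bound the two errors.

By Hölder's inequality, the first part of $e_i$ has $L^{20}$ norm at most $C\sqrt\epsilon$. In the second part, the term $j=i$ is at most $k/N$. For the other terms, condition on row $i$ and on $(W_j)_{j\notin S}$, which determines $s$. The remaining rows off $S$ are independent and uniform with given sums. By Hoeffding's bound for sampling without replacement [15], the variables $\zeta_i\cdot\bar\zeta_j$ are centred and sub-Gaussian with variance parameter at most $4k$. Hence $\mathbb E|e_i|^{20}\le C\epsilon^{10}$.

Except with probability $Ce^{-k}$, the standard norm bound for sign matrices gives $\|Y\|\le C\sqrt N$, and at most $C\sqrt k$ for the submatrix of rows in $S$. In that case $|e'|^2\le C\epsilon^4N$.

Put $\tau=\epsilon^{1/4}$ and $d_i'=\lceil(|e_i+e_i'|-\tau)_+\rceil$. The new stabilities are at least $\theta-\tau-d_i'$, and

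$$|d'|^2\le C\tau^{-2}|e'|^2+C\sum_i|e_i/\tau|^{20}.$$

The first term is at most $C\epsilon^{7/2}N$, and the second has mean at most $C\epsilon^5N$. So the selected member of a given group is $(\theta-\tau,\epsilon/2)$-good with probability at least $1-C\epsilon^2$. By Markov's inequality, with probability at least $1-C\epsilon$ this happens in at least half of the groups. ∎

*Proof of the lower bound in (a).* Let $\alpha<\alpha_*$, and assume $\eta_1<\Sigma(\alpha)$. Choose $0<\eta<\eta_1/4$ so small that, with $\theta=2\alpha+4\eta$, every $\alpha'$ near $\alpha$ gives an admissible pair with $\Sigma(\alpha',\theta)>\Sigma(\alpha)-\eta_1/4$. Choose $\delta_0$ so that a Hamming ball of radius $2\delta_0N$ has at most $e^{\eta_1N/4}$ points. Then take $\epsilon$ small, and finally $\delta$ much smaller.

Put $\epsilon^{(j)}=2^{-j}\epsilon$ for $j\ge0$. Reserve $\lceil\epsilon^{(j)}N\rceil$ patterns for each $j$ with $\epsilon^{(j)}\ge N^{-1/3}$. The other patterns have limiting load $\alpha-2\epsilon$.

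Apply Proposition 6 to these other patterns, and choose a separated subfamily greedily. W.h.p. we obtain $e^{N(\Sigma(\alpha)-3\eta_1/4)}$ configurations at mutual distances at least $2\delta_0N$. Each has $u_i\ge\theta-\eta$ outside a set of at most $\delta N$ sites.

For each configuration, maximise $\mathcal E$ over the neurons in its exceptional set. Afterwards $u_i\ge0$ on that set, and the vector of fields has moved by at most $2\|J\|\sqrt{\delta N}$. Thus

$$\sum_i(\theta-\eta-u_i)_+^2\le C\delta N.$$

Take $d_i=\lceil(\theta-2\eta-u_i)_+\rceil$. For small $\delta$, the configurations are $(\theta-2\eta,\epsilon)$-good and remain $\delta_0N$ apart.

Now add the reserved patterns, applying Lemma 7 with $\epsilon^{(0)},\epsilon^{(1)},\dots$ in turn. The threshold drops by $O(\epsilon^{1/4})<\eta$ in total. The family shrinks by a factor $e^{O(\epsilon)N}$, and the total probability of failure is $O(\epsilon)$. At the end $|d|^2<1$, so $d=0$.

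Therefore, with probability at least $1-O(\epsilon)-o(1)$, at least $e^{N(\Sigma(\alpha)-\eta_1)}$ configurations satisfy $u_i\ge2\alpha+\eta$ at every site. This event does not depend on $\epsilon$, which is arbitrarily small, so it holds w.h.p. Lemma 1(i) supplies the basins of attraction. ∎

## Conclusion

For Hebbian couplings with auto-interactions, unbiased binary patterns and parallel dynamics, stable fixed points exist for $0<\alpha<\alpha_*$ and are absent for $\alpha>\alpha_*$. The threshold is the same whether one asks for a basin of linear radius or only for the correction of almost all single errors. This proves the closing claim of [6] and gives its exact range, apart from the point $\alpha=\alpha_*$, which we have not treated.

The boundary is not the thermodynamic one. The diagonal only shifts the energy by a constant, and local minima of the energy exist at every load. Yet the last stable fixed point disappears at $\alpha_*\approx0.055$, well below the predicted retrieval threshold $0.14$. Even below $\alpha_*$, every stable fixed point differs from every stored pattern in more than $\alpha N$ sites.
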